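# ISOTROPIC TOTAL VARIATION SIMULATES EVERY CONVEX REGULARIZER: CONSEQUENCES FOR TWO-STEP ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for linear inverse problems are usually analyzed for arbitrary convex regularizers, but run on a few special ones, notably total variation (TV). This paper shows that, in the worst case, TV is not special. Up to fixed offsets, the standard discrete isotropic TV denoiser on large rectangular images reproduces the denoiser of any finite-dimensional convex regularizer, to any accuracy on bounded sets. Consequently, every forward-backward algorithm with fixed coefficients has exactly the same worst-case error for TV deblurring with the $9\times9$ uniform blur as for all convex regularizers and all injective operators of norm at most one. Worst cases range over all sizes, data, regularization weights, and starting points.

We apply this to the two-step iterative shrinkage/thresholding algorithm (2IST). With its recommended parameters, it can fail to converge in TV deblurring. Together with recent heavy-ball results, our theorem gives its best worst-case rate for TV as $1-8\xi+O(\xi^{3/2})$, when the squared singular values lie in $[\xi,1]$. For the family of $\ell^p$ and group penalties with $1\le p\le2$, the best rate is instead $1-\Theta(\xi^{3/4})$.

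## 1. INTRODUCTION

### 1.1. Problem Formulation

Regularized solutions of a linear inverse problem minimize
$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\tag{1}$$
where $y$ is the observation, $K$ is a matrix, and $\lambda>0$. Throughout, spaces are finite-dimensional and Euclidean. A *regularizer* $\Phi$ is a proper, lower semi-continuous, convex function. We take $K$ injective, so (1) has a unique minimizer $\hat x$.

The usual algorithms alternate between applying $K^TK$ and denoising with $\Phi$. Their sharp guarantees concern all convex regularizers, and their counterexamples use functions built for the purpose. In imaging, however, $K$ is typically a short blur and $\Phi$ is TV or a wavelet penalty. We ask whether this structure improves the worst-case behavior of the algorithms.

### 1.2. Previous Work and Contributions

The 2IST algorithm of Bioucas-Dias and Figueiredo [2, 3] makes the question concrete. They proved convergence for $\alpha\le1$, where $\alpha-1$ is the momentum. Their recommended parameters have $\alpha>1$, and the linear theory predicts that these reduce the iteration count from order $\xi^{-1}$ to order $\xi^{-1/2}$. They observed convergence in all their TV and wavelet deconvolution experiments and left its proof open.

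Other algorithms have since been shown to accelerate for every convex regularizer [1, 9, 19]. On the other hand, the heavy-ball method [15], on which 2IST is modeled, can cycle [11] and does not accelerate on general smooth strongly convex functions [7]. Sharp versions of these negative results appear in [8, 13]. They do not address what happens for TV or wavelet deconvolution.

Our main result is that the isotropic TV denoiser is *universal*: it simulates any other convex denoiser, arbitrarily well on bounded sets (Theorem 3). TV deblurring with one fixed kernel then reproduces any finite run of a fixed-coefficient forward-backward algorithm on any problem (1) with compatible singular values (Theorem 4). For these algorithms, no size-independent worst-case bound on the distance or objective gap, relative to the initial distance, can be improved by exploiting TV.

For 2IST, this gives a negative answer to the convergence question and identifies its rate with that of the heavy-ball method, whenever either is below one (Theorem 5). Shrinkage regularizers are not universal. For them, a retuned 2IST converges globally in order $\xi^{-3/4}$ iterations, up to logarithms, and this exponent is optimal already for $\ell^1$ (Theorem 6).

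The closest universality results we know concern other objects: the local marginal polytope encodes linear programs [16], and elastic microstructures generate a very general class of quadratic energies [4]. The exponent $3/4$ was obtained in [20] for heavy ball under a Lipschitz Hessian and a bounded initial gap. Theorem 6 needs neither assumption.

Sections 2 and 3 fix the notation and recall the results we use. Section 4 proves universality, and Section 5 treats 2IST.

## 2. REGULARIZERS AND BLURS

### 2.1. Convex Regularizers and Denoising Functions

Write $\operatorname{prox}_\Theta(v)=\arg\min_x\{\frac12\|x-v\|^2+\Theta(x)\}$. The denoising function of (1) is $\Psi_\lambda=\operatorname{prox}_{\lambda\Phi}$, always evaluated exactly. The projection onto a closed convex set $C$ is $P_C$, and its indicator function is $\iota_C$. We use three standard facts [12, 17].

**(P1)** A map is the proximal map of a regularizer if and only if it is nonexpansive and is the gradient of a convex function.

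**(P2)** If regularizers $\Theta_k$ epi-converge to a regularizer $\Theta$, then $\operatorname{prox}_{\tau\Theta_k}\to\operatorname{prox}_{\tau\Theta}$ uniformly on bounded sets, for each $\tau>0$ [17, Theorems 12.32 and 12.35]. This covers indicators of convergent convex sets, and increasing sequences with a proper supremum.

**(P3)** The Moreau envelope of $\Theta$ has gradient $I-\operatorname{prox}_\Theta$. Thus, if $x=\operatorname{prox}_\Theta(v)$ and $x'=\operatorname{prox}_\Theta(v')$, then
$$\Theta(x)-\Theta(x')=\int_0^1\langle(I-\operatorname{prox}_\Theta)(v'+s(v-v')),\,v-v'\rangle\,ds-\tfrac12\|v-x\|^2+\tfrac12\|v'-x'\|^2.$$

Two families of regularizers will be compared.

**Total Variation:** For $x\in\mathbb R^{q\times n}$, let
$$\mathrm{TV}(x)=\sum_{i,j}\|(\nabla x)_{ij}\|,\qquad(\nabla x)_{ij}=(x_{i+1,j}-x_{ij},\;x_{i,j+1}-x_{ij}),$$
where differences that leave the image are zero. This is the isotropic discretization of [5], used in [2].

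**Shrinkage Regularizers:** These are $\Phi(x)=\sum_iw_i\|x_{[i]}\|^p$, where $1\le p\le2$, $w_i\ge0$, and the blocks $x_{[i]}$ partition the coordinates. They include weighted $\ell^p$ wavelet penalties and the group lasso. The denoiser keeps the direction of each block and maps its length $r$ to $\psi_i(r)$. Here $\psi_i$ is a soft threshold if $p=1$, and otherwise the inverse of the concave function $r+\lambda w_ipr^{p-1}$. It is convex, nondecreasing, nonexpansive, and zero at zero. Hence, for measures $\mu_i$ on $[0,\infty)$ of mass at most one,
$$\Psi_\lambda=\nabla\Omega,\qquad\Omega(v)=\sum_i\int\tfrac12(\|v_{[i]}\|-c)_+^2\,d\mu_i(c).\tag{2}$$

### 2.2. Blurs and Problem Classes

A *blur* is a finitely supported kernel $h\ge0$ on $\mathbb Z^2$, with sum one and $h_{-i,-j}=h_{ij}$. We also require its periodic convolution to be invertible whenever $q$ and $n$ are powers of 5. With $\hat h$ its frequency response, define the interval
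$$I_h=\{\hat h(\omega,0)^2:0\le\omega\le\pi\}.$$

The two benchmark kernels of [2], the $9\times9$ uniform kernel and the separable kernel built from $[1,4,6,4,1]$, are blurs with $I_h=[0,1]$. For $0<\xi<1$, so is the three-tap kernel
$$h_\xi=\tfrac14\big[\,1-\sqrt\xi,\;2+2\sqrt\xi,\;1-\sqrt\xi\,\big],$$
acting on the first index. Its squared response has range $I_{h_\xi}=[\xi,1]$.

A *TV deblurring problem with kernel $h$* is (1), for some image size, with $\Phi=\mathrm{TV}$ and $K$ an invertible periodic convolution with $h$. For fixed $\xi$ we consider three classes:

- **All:** all problems (1) with $\xi I\preceq K^TK\preceq I$.
- **TV:** the TV deblurring problems with kernel $h_\xi$.
- **Shr:** the problems in All with a shrinkage regularizer.

Unlike [2, Theorem 4], we allow the eigenvalue 1, which every normalized blur has.

## 3. PREVIOUS ALGORITHMS

A *forward-backward scheme* starts from $x_0$ and generates points one at a time. Each is either an affine combination of earlier points, or the result of a denoising step
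$$\Psi_{\tau\lambda}\big(u+\tau K^T(y-Ku')\big),\tag{3}$$
where $u,u'$ are earlier points and $\tau>0$. All coefficients and choices are fixed in advance. Examples are iterative shrinkage/thresholding (IST), FISTA [1], and OptISTA [9].

Another example is 2IST. With $\Gamma(x)=\Psi_\lambda(x+K^T(y-Kx))$, $\alpha\in\mathbb R$, and $\beta>0$, it reads
$$x_1=\Gamma(x_0),\qquad x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t).\tag{4}$$
The parameters recommended in [2] are
$$\alpha=1+\Big(\frac{1-\sqrt\xi}{1+\sqrt\xi}\Big)^2,\qquad\beta=\frac{2\alpha}{1+\xi}=\frac4{(1+\sqrt\xi)^2}.\tag{5}$$
The worst-case rate of (4) on a class $\mathcal P$ is
$$R_{\mathcal P}(\alpha,\beta)=\limsup_{t\to\infty}\Big(\sup_{\mathcal P,\;x_0\ne\hat x}\frac{\|x_t-\hat x\|}{\|x_0-\hat x\|}\Big)^{1/t}.$$

Let $\mathcal F_\xi$ be the class of $\xi$-strongly convex functions with 1-Lipschitz gradient, in all dimensions. The heavy-ball method is
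$$z_{t+1}=z_t+(\alpha-1)(z_t-z_{t-1})-\beta\nabla F(z_t).\tag{6}$$
Its rate $R_{\rm HB}$ on $\mathcal F_\xi$ is defined in the same way, with arbitrary $z_0,z_1$ and denominator $\max_{i=0,1}\|z_i-\hat z\|$, where $\hat z$ minimizes $F$. For $F(z)=\kappa z^2/2$, its characteristic polynomial is
$$\chi_\kappa(r)=r^2-(\alpha-\beta\kappa)r+\alpha-1.\tag{7}$$
Both roots lie in the open unit disc exactly when $0<\alpha<2$ and $0<\beta\kappa<2\alpha$.

**Theorem 1** ([18, Theorem 4]) *Finitely many triples $(z_i,g_i,F_i)$ are the points, gradients, and values of some $F\in\mathcal F_\xi$ if and only if, for all $i,j$,*
$$F_i-F_j-\langle g_j,z_i-z_j\rangle\ge\frac{\|g_i-g_j\|^2+\xi\|z_i-z_j\|^2-2\xi\langle g_i-g_j,z_i-z_j\rangle}{2(1-\xi)}.\tag{8}$$

The next result comes from two recent preprints. It is needed only for Theorem 5(ii).

**Theorem 2** *(a) [8, Theorems 1 and 2] Always $R_{\rm HB}\ge1-8\xi$. If $\xi\le1/400$, some parameters give $R_{\rm HB}\le1-8\xi+64\xi^{3/2}$.*

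*(b) [13] With parameters (5) and first step $z_1=z_0-\beta\nabla F(z_0)$, the worst-case rate on $\mathcal F_\xi$ is below one if and only if $1/\xi<9+4\sqrt5$.*

## 4. UNIVERSALITY OF TOTAL VARIATION

### 4.1. Statements

Let $E:\mathbb R^q\to\mathbb R^{q\times n}$ be the linear isometry that copies $u/\sqrt n$ into every column. Fix $q\ge4$ and a *carrier* $\bar u\in\mathbb R^q$ whose consecutive entries are distinct. Put $Z=\operatorname{span}\{\mathbf 1,\bar u\}$.

**Theorem 3** *Let $V$ be a proper subspace of $Z^\perp$, and let $\Phi$ be any regularizer on $V$. Let $\delta>0$, and let $\mathcal T\subset(0,\infty)$ be finite. For every sufficiently large $n$, there are $\lambda>0$ and images $\bar x,\bar g\in\mathbb R^{q\times n}$ such that*
$$\big\|\operatorname{prox}_{\tau\lambda\mathrm{TV}}(\bar x+\tau\bar g+v)-\bar x-E\,(P_Z+\operatorname{prox}_{\tau\Phi}\circ P_V)(E^Tv)\big\|\le\delta\tag{9}$$
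*for all $\tau\in\mathcal T$ and all images $v$ with $\|v\|\le1/\delta$.*

In particular, on $EV$ the shifted TV denoiser approximates the denoiser of $\Phi$. Since $q$ is arbitrary, every finite-dimensional regularizer occurs.

**Theorem 4** *Fix a blur $h$. Take any problem (1) with $K$ injective and the eigenvalues of $K^TK$ in $I_h$. Let $x_0,\dots,x_T$ be generated on it by a forward-backward scheme, and let $\delta>0$. There are a TV deblurring problem with kernel $h$, with objective $f'$ and minimizer $\hat x'$, and an affine isometric embedding $J$ into its image space, such that the same scheme started at $Jx_0$ satisfies:*

*(i) $\|\hat x'-J\hat x\|\le\delta$, and $\|x'_t-Jx_t\|\le\delta$ for $t\le T$;*

*(ii) $|(f'(x'_t)-f'(\hat x'))-(f(x_t)-f(\hat x))|\le\delta$ whenever $x_t$ results from a denoising step.*

Letting $\delta\to0$, and noting that TV deblurring problems are themselves of the form (1), gives the following.

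**Corollary 1** *Fix a forward-backward scheme and an index $t$. The supremum of $\|x_t-\hat x\|/\|x_0-\hat x\|$ is the same on TV as on All. If $x_t$ results from a denoising step, so is the supremum of $(f(x_t)-f(\hat x))/\|x_0-\hat x\|^2$. The same equalities hold between TV deblurring with either benchmark kernel and all problems (1) with $K$ injective and $\|K\|\le1$.*

### 4.2. Proof of Theorem 3

The idea is that prescribing the direction of $\nabla x$ at every pixel makes each column a linear function of the previous one, and imposes one sign condition per pixel. A bounded number of columns can therefore evaluate and test a list of linear inequalities. The remaining columns only repeat the input, and they carry almost all of the norm.

Let $(Du)_i=u_{i+1}-u_i$ for $1\le i<q$, and put $\bar d=D\bar u$. No entry of $\bar d$ vanishes.

**Step 1: From $\Phi$ to a polytope.** Define $\tilde\Phi(u)=\Phi(P_Vu)$ on $V+Z$, and $\tilde\Phi=+\infty$ elsewhere in $\mathbb R^q$. Then $\operatorname{prox}_{\tau\tilde\Phi}=P_Z+\operatorname{prox}_{\tau\Phi}\circ P_V$. Choose a unit vector $e\perp V+Z$ and set
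$$C_\epsilon=\{v+se:v\in V,\ s\ge\epsilon\Phi(v)\}\subset Z^\perp.$$

As $\epsilon\downarrow0$, the functions $\iota_{C_\epsilon+Z}+\langle e,\cdot\rangle/\epsilon$ epi-converge to $\tilde\Phi$. Indeed, their finite values are $s/\epsilon\ge\Phi(v)$, and $\Phi$ is bounded below on bounded sets. Along a convergent sequence with values bounded above, we therefore have $s\to0$, and lower semi-continuity gives the lower bound. The choice $s=\epsilon\Phi(v)$ gives recovery sequences.

Next, $C_\epsilon$ is a limit of polytopes $C$ with nonempty interior in $Z^\perp$. For each of them,
$$C+Z=\{u:\langle c^r,Du\rangle+b_r\ge0\ \text{ for all }r\},\qquad c^r\perp\bar d,$$
with finitely many inequalities, all strict at some common point. Such a set depends continuously on its coefficients. We may thus assume that each $c=c^r$ satisfies
$$c_i\ne0\ \ (i\ge1),\qquad c_i\ne c_{i-1}\ \text{ and }\ \sum_{k\ge i}c_k\bar d_k\ne0\ \ (i\ge2).\tag{10}$$
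These conditions are generic in $\bar d^\perp$. Each excludes the kernel of a nonzero linear form that has a zero coefficient, and such a form is not proportional to $\bar d$.

**Step 2: From the polytope to a cone.** For large $L$, let
$$\tilde c^{\,r}=c^r+\frac{b_r\,\bar d}{L\|\bar d\|^2},\qquad T^r_i(u)=\sum_{k\ge i}\tilde c^{\,r}_k(Du)_k.$$
The vectors $\tilde c^{\,r}$ still satisfy (10). Define the closed cone $\mathcal C$ by two groups of inequalities:

- $T^r_1(u)\ge0$ for all $r$;
- each $(Du)_i$, and each $T^r_i(u)$ with $i\ge2$, is zero or has the same sign as at $\bar u$.

At $L\bar u+u$, the first group reads $\langle\tilde c^{\,r},Du\rangle+b_r\ge0$. By (10), the second group holds for $u$ in any given bounded set once $L$ is large. Hence $\mathcal C-L\bar u\to C+Z$ as $L\to\infty$.

By (P2), we can fix $\epsilon$, then $C$, then $L$, so that $\mathcal C'=\mathcal C-L\bar u$ satisfies
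$$\|P_{\mathcal C'}(w-\tau e/\epsilon)-\operatorname{prox}_{\tau\tilde\Phi}(w)\|\le\delta/3\qquad(\|w\|\le1/\delta,\ \tau\in\mathcal T).\tag{11}$$

**Step 3: Encoding the cone in TV.** For $2\le i<q$, the *move* $(i,\theta)$ replaces $u_i$ by $u_i+\theta(u_{i+1}-u_i)$. Its effect on $d=Du$ is
$$(d_{i-1},d_i)\mapsto(d_{i-1}+\theta d_i,\ (1-\theta)d_i).$$
If $\theta\ne1$, it is undone by the move $(i,-\theta/(1-\theta))$.

Fix $r$ and write $c=\tilde c^{\,r}$. Perform the moves $(i,c_i/c_{i-1})$ for $i=q-1,\dots,2$. They are invertible by (10). Just before the move at $i$, the $i$-th difference equals $T^r_i(u)/c_i$. This follows by induction from
$$d_{i-1}+\frac{c_i}{c_{i-1}}\,\frac{T^r_i(u)}{c_i}=\frac{T^r_{i-1}(u)}{c_{i-1}}.$$
At the end, the first difference equals $T^r_1(u)/c_1$. Now undo the moves in reverse order, and pass to the next $r$.

Let $A_1u=u,\ A_2u,\dots,A_{n_0}u=u$ be the successive vectors, and set $A_j=I$ for $n_0<j\le n$. Then
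$$(A_{j+1}u)_i-(A_ju)_i=\theta_{ij}(DA_ju)_i\quad(i<q),\qquad(A_{j+1}u)_q=(A_ju)_q,\tag{12}$$
where $\theta_{ij}=0$ when no move is made, including for $j=n$.

Every difference $(DA_ju)_i$ is a nonzero multiple of one of the forms defining $\mathcal C$, and every defining form occurs. Choose $\sigma_{ij}\in\{\pm1\}$ so that $\sigma_{ij}(DA_ju)_i\ge0$ is the corresponding inequality. Put
$$\nu_{ij}=\frac{\sigma_{ij}\,(1,\theta_{ij})}{\sqrt{1+\theta_{ij}^2}}\quad(i<q),\qquad\nu_{qj}=0,\qquad\langle\ell,x\rangle=\sum_{i,j}\langle\nu_{ij},(\nabla x)_{ij}\rangle.$$

By Cauchy–Schwarz, $\mathrm{TV}(x)\ge\langle\ell,x\rangle$. Equality holds exactly when each $(\nabla x)_{ij}$ is a nonnegative multiple of $\nu_{ij}$. This says that the columns of $x$ obey (12) and satisfy all the sign conditions. Writing $Au=n^{-1/2}(A_1u,\dots,A_nu)$, we obtain
$$\{x:\mathrm{TV}(x)=\langle\ell,x\rangle\}=A\,\mathcal C.\tag{13}$$

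**Step 4: Recovering the denoiser.** Since $n_0$ does not depend on $n$, we have $\|A-E\|=O(n^{-1/2})$. Moreover, $P_{A\mathcal C'}(v)=Au$, where $u$ minimizes $\frac12\langle u,A^TAu\rangle-\langle A^Tv,u\rangle$ over the fixed set $\mathcal C'$. As $A^TA\to I$, strong convexity gives
$$\|P_{A\mathcal C'}(v)-EP_{\mathcal C'}(E^Tv)\|\to0,$$
uniformly for $\|v\|$ bounded. Take $n$ so large that this error is at most $\delta/3$ at all points $v-\tau Ee/\epsilon$ with $\|v\|\le1/\delta$ and $\tau\in\mathcal T$. Set $\bar x=LA\bar u$, so that $A\mathcal C=\bar x+A\mathcal C'$.

By (13), $\lambda(\mathrm{TV}-\langle\ell,\cdot\rangle)$ increases to $\iota_{A\mathcal C}$ as $\lambda\to\infty$. By (P2),
$$\operatorname{prox}_{\tau\lambda\mathrm{TV}}(\bar x+w+\tau\lambda\ell)\to\bar x+P_{A\mathcal C'}(w),$$
uniformly for bounded $w$. Take $\lambda$ so large that this error is at most $\delta/3$ at the same points. With $\bar g=\lambda\ell-Ee/\epsilon$, these two estimates and (11) give (9). ∎

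### 4.3. Proof of Theorem 4

Absorb the regularization parameter of the given problem into $\Phi$. Put $b=K^Ty$, and choose coordinates in which $K^TK=\operatorname{diag}(\kappa_1,\dots,\kappa_m)$.

With $b$ fixed, the iterates and the minimizer depend continuously on the $\kappa_l>0$. So do the gaps in (ii), by (P3). We may therefore assume that $\kappa_l=\hat h(\omega_l,0)^2$ for distinct frequencies $\omega_l\in(2\pi/q)\mathbb Z\cap(0,\pi)$, where $q$ is a large power of 5.

Identify $\mathbb R^m$ with the span $V$ of the normalized vectors $(\cos\omega_li)_{i=1}^q$. As carrier, take a sinusoid of one further such frequency $\omega_0$, with a phase that makes consecutive entries distinct. Let $U$ be the restriction of $E$ to $V$. Take $n$ a power of 5, and let $B$ be the convolution with $h$. Sinusoids are eigenvectors of $B$, so
$$B^TBU=UK^TK.\tag{14}$$

Apply Theorem 3 with a small accuracy $\eta$, and with $\mathcal T$ containing 1 and the step sizes of the scheme. Put $\Theta(x)=\lambda\mathrm{TV}(\bar x+x)-\langle\bar g,x\rangle$. Since $B$ is invertible, we can choose $y'$ with
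$$B^T(y'-B\bar x)=Ub+\bar g.$$
The resulting TV objective satisfies
$$f'(\bar x+x)=\text{const}+\tfrac12\|Bx\|^2-\langle Ub,x\rangle+\Theta(x).\tag{15}$$
In coordinates centered at $\bar x$, step (3) becomes $\operatorname{prox}_{\tau\Theta}(u+\tau(Ub-B^TBu'))$. By (9),
$$\|\operatorname{prox}_{\tau\Theta}(Uv)-U\operatorname{prox}_{\tau\Phi}(v)\|\le\eta\qquad(\|v\|\le1/\eta).\tag{16}$$
Set $Jx=\bar x+Ux$. Induction, using (14), (16), and nonexpansiveness, gives $\|x'_t-Jx_t\|=O(\eta)$. The constants do not depend on $n$, because $\|B\|\le1$.

To locate the minimizer, let $N=P_{EZ}(I-B^TB)$. This symmetric matrix has eigenvalues among $0$ and $1-\hat h(\omega_0,0)^2<1$. By (9), the centered IST map of the TV problem is, on any fixed ball and for small $\eta$, within $\eta$ of
$$\Gamma_0(x)=Nx+U\,\Gamma(U^Tx).\tag{17}$$
The map $\Gamma_0$ fixes $U\hat x$ and is a contraction, with a factor $k<1$ independent of $n$. The centered IST map therefore sends the ball of radius $\eta/(1-k)$ about $U\hat x$ into itself. By Brouwer's theorem it has a fixed point there, which must be $\hat x'-\bar x$. This proves (i) for small $\eta$.

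For (ii), the quadratic terms in (15) match those of $f$ up to $O(\eta)$. Both $x'_t-\bar x$ and $\hat x'-\bar x$ are values of $\operatorname{prox}_{\tau\Theta}$, at arguments within $O(\eta)$ of the embedded arguments of the original problem. By (P3) and (16), the difference of their $\Theta$-values is $\Phi(x_t)-\Phi(\hat x)+O(\eta)$. ∎

## 5. CONVERGENCE OF TWO-STEP IST

### 5.1. Statements

**Theorem 5** *Let $0<\xi<1$.*

*(i) For all $\alpha$ and $\beta>0$, $\min\{R_{\rm TV},1\}=\min\{R_{\rm HB},1\}$.*

*(ii) With parameters (5), $R_{\rm TV}<1$ if and only if $\xi>9-4\sqrt5\approx0.056$. Moreover, for $\xi\le1/400$,*
$$1-8\xi\le\inf_{\alpha,\beta}R_{\rm TV}\le1-8\xi+64\xi^{3/2}.$$

*(iii) Use parameters (5) with $\xi\le10^{-2}$. Let $h$ be any blur with $\min I_h<1/10$, such as $h_\xi$ or either benchmark kernel. There are a TV deblurring problem with kernel $h$ and a starting image for which 2IST does not converge.*

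**Theorem 6** *Let $0<\xi\le10^{-2}$.*

*(i) With $\alpha=1+(1-\xi^{3/4})^2$ and $\beta=\frac54\sqrt\xi$, we have $R_{\rm Shr}\le(1-\xi^{3/4})^{1/2}$.*

*(ii) For all $\alpha$ and $\beta>0$, $R_{\rm Shr}\ge1-170\,\xi^{3/4}$. This holds already for the $\ell^1$ norm with at most two unknowns.*

The best rate of IST is $(1-\xi)/(1+\xi)$. As $\xi\to0$, the worst-case gain of optimally tuned 2IST over IST thus tends to 4 for TV, and grows like $\xi^{-1/4}$ for shrinkage regularizers. In particular, Corollary 1 fails for small $\xi$ if TV is replaced by Shr.

### 5.2. Reduction to the Heavy-Ball Method

The following change of variables is a form of the forward-backward envelope [14]. For a problem in All, write $\Psi_\lambda=\nabla\Omega$ using (P1), and set
$$M=I-K^TK,\qquad F(z)=\tfrac12\|z\|^2-\Omega(M^{1/2}z+K^Ty).\tag{18}$$
Since $0\preceq M\preceq(1-\xi)I$, we have $F\in\mathcal F_\xi$. Also $\nabla F(M^{1/2}x)=M^{1/2}(x-\Gamma(x))$. Hence $z_t=M^{1/2}x_t$ obeys (6), and $\hat z=M^{1/2}\hat x$.

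**Lemma 1** *Let $\mathcal P$ be All or Shr. Suppose that every trajectory of (6), on every function (18) arising from $\mathcal P$, satisfies $\|z_t-\hat z\|\le Cr^t\max_{i=0,1}\|z_i-\hat z\|$. Then $R_{\mathcal P}\le r$.*

*Proof.* The error $e_t=x_t-\hat x$ obeys
$$e_{t+1}=(\alpha-\beta)e_t+(1-\alpha)e_{t-1}+\beta(\Gamma(x_t)-\hat x).$$
We have $\|e_1\|\le\|e_0\|$, so $\|\Gamma(x_t)-\hat x\|\le\|z_t-\hat z\|\le Cr^t\|e_0\|$. The homogeneous recursion is (6) for $F=\frac12\|z\|^2$, which arises from $K=I$. Its solutions thus obey the assumed bound. Variation of constants gives $\|e_t\|\le C'(t+1)r^t\|e_0\|$. ∎

### 5.3. Proof of Theorem 5

**Parts (i) and (ii).** Corollary 1 and Lemma 1 give $R_{\rm TV}=R_{\rm All}\le R_{\rm HB}$.

Conversely, let $F\in\mathcal F_\xi$. By (P1), $v\mapsto(I-\nabla F)(v/(1-\xi))$ is a denoising function. With $K=\sqrt\xi\,I$ and $y=0$, it gives $\Gamma=I-\nabla F$. Thus All contains every heavy-ball trajectory with $z_1=z_0-\nabla F(z_0)$.

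We remove the restriction on the first step with an extra coordinate, as in [8, 13]. Fix $\tau>0$. Suppose that all trajectories with $z_1=z_0-\tau\nabla F(z_0)$ satisfy $\|z_t-\hat z\|\le Cr^t\|z_0-\hat z\|$, with $r<1$. We claim that $R_{\rm HB}\le r$.

Let $w_t$ be such a trajectory for $\kappa w^2/2$, with $w_0=1$. It tends to zero, and $w_t$ is a polynomial of degree $t$ in $\kappa$. So we can fix $\kappa\in(\xi,1)$ with $\inf_{t\ge1}|w_t-1|>0$. For this quadratic, (8) has slack
$$\frac{(\kappa-\xi)(1-\kappa)}{2(1-\xi)}(w_i-w_j)^2.$$

Take any trajectory $z_0,\dots,z_T$ of any $F\in\mathcal F_\xi$, normalized so that $\hat z=0$ and $\|z_0\|,\|z_1\|\le1$. Let $H=\max_t\|z_t\|$. Consider the triples of $F(z)+\kappa w^2/2$ at the origin and at the points $(z_t,Ww_t)$. The inequalities (8) between time 0 and any other triple have slack at least $c_1W^2$.

Replace the $z$-component of the gradient at time 0 by $(z_0-z_1)/\tau$. This changes only those inequalities, each by at most $c_2(1+H)$. The constants $c_1,c_2>0$ do not depend on $F$ or $T$. With $W^2=c_2(1+H)/c_1$, Theorem 1 interpolates the modified triples. On the interpolating function, the points form a trajectory with first step size $\tau$. Hence $\|z_t\|\le Cr^t(1+W)$. Maximizing over $t$ bounds $H$, and therefore $W$, independently of $F$ and $T$. This proves the claim.

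Taking $\tau=1$ gives (i). Taking $\tau=\beta$ shows that the threshold in Theorem 2(b) also applies to $R_{\rm HB}$. Part (ii) now follows from (i) and Theorem 2.

**Part (iii).** As in [11], we use an attracting cycle. Put
$$c=\frac{1+\sqrt\xi}2,\qquad c'=\frac{(1-\xi)c}2-\sqrt\xi.$$
For $\xi\le10^{-2}$, the slopes $c'/c$ and $(c-c')/(1-c)$ lie in $[0.3,0.84]$. So there is an odd, nondecreasing, $0.9$-Lipschitz function $G$, constant near each of $\pm1$ and $\pm c$, with $G(1)=c$ and $G(c)=c'$.

The parameters (5) satisfy
$$(\alpha+\beta-2)c=\beta-\alpha,\qquad\beta c'=(\beta-\alpha)c-(2-\alpha).$$
Therefore (4), with $\Gamma=G$ and $s_0=1$, produces the periodic sequence $s_t=1,c,-1,-c,\dots$

Use the construction of Section 4.3 with $m=1$, $b=0$, a frequency with $\kappa_1<1/10$, and $\operatorname{prox}_\Phi(s)=G(s/(1-\kappa_1))$. This is a proximal map by (P1). On the ball of radius 2, the centered IST map is within $\eta$ of (17), with $\Gamma=G$.

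Start 2IST at $\bar x+Us_0$, and let $d_t=x'_t-\bar x-Us_t$. Then $d_0=0$ and $\|d_1\|\le\eta$. As long as $\|d_t\|$ is below a threshold depending only on $G$,
$$d_{t+1}=(1-\alpha)d_{t-1}+\big((\alpha-\beta)I+\beta N\big)d_t+\beta\zeta_t,\qquad\|\zeta_t\|\le\eta.$$
On each eigenspace of $N$, the characteristic polynomial is (7) for a fixed $\kappa\in(0,1]$, so its roots are inside the unit disc. Hence $\|d_{t+1}\|\le C\eta$, with $C$ independent of $t$ and $n$. For small $\eta$, induction keeps $d_t$ below the threshold forever. The iterates then stay within $C\eta$ of the cycle and cannot converge. ∎

### 5.4. Proof of Theorem 6(i)

The heavy-ball energy can increase through the error of the trapezoidal rule along each step. For shrinkage regularizers, this error can be charged to a bounded potential that accounts for thresholds still to be crossed. The device is in the spirit of Glimm's interaction functional [6].

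**Lemma 2** *For a problem in Shr, let $F$ be given by (18). There is a function $S(z,p)$, convex, differentiable, and positively homogeneous of degree two in $p$, with $0\le S\le\frac3{16}\|p\|^2$ and $\|\nabla_pS\|\le\frac38\|p\|$, such that*
$$F(z+p)-F(z)-\tfrac12\langle\nabla F(z)+\nabla F(z+p),p\rangle\le S(z,p)-S(z+p,p).\tag{19}$$

*Proof.* The left side of (19) is linear in $F$ and vanishes for quadratics. By (2) and $\|M\|\le1$, it suffices to treat $F(v)=-\frac12(\|v\|-c)_+^2$ with $c>0$. One then integrates over $c$, sums over blocks, and composes with the affine map in (18).

For this $F$, take
$$S(v,p)=\tfrac3{16}\Big(\|p\|^2-\mathbf 1_{\|v\|>c}\,\frac{\langle v,p\rangle_+^2}{\|v\|^2}\Big).$$
All properties except (19) are immediate. Let $p\ne0$ and $r(s)=\|v+sp\|$, and let $b$ be the distance from this line to the origin. Almost everywhere, the second derivative of $F(v+sp)$ is $-\|p\|^2X(s)$. Also $S(v+sp,p)=\frac3{16}\|p\|^2(1-Y(s))$. Here
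$$X=\mathbf 1_{r>c}\,(1-cb^2/r^3),\qquad Y=\mathbf 1_{r>c,\ r'>0}\,(1-b^2/r^2).$$

The function $Y$ is nondecreasing. We check that $X-\frac32Y$ is nonincreasing. While $r$ decreases, $Y=0$ and $X$ is nonincreasing. While $r$ increases beyond $c$, the derivative of $X-\frac32Y$ with respect to $r$ is $3b^2(c-r)/r^4\le0$. On leaving the ball of radius $c$, its jump is $(b^2/c^2-1)/2\le0$.

Integrating by parts, the left side of (19) equals
$$\|p\|^2\int_0^1(s-\tfrac12)X\,ds\le\tfrac32\|p\|^2\int_0^1(s-\tfrac12)Y\,ds\le\tfrac3{16}\|p\|^2\big(Y(1)-Y(0)\big).\qquad∎$$

To prove Theorem 6(i), normalize $\hat z=0$ and $F(0)=0$. Put $a=\xi^{3/4}$ and $\rho=1-a$. For any trajectory of (6), write
$$F_t=F(z_t),\qquad g_t=\nabla F(z_t),\qquad p_t=z_{t+1}-z_t,\qquad v_t=p_t+az_t.$$
Then, for $t\ge1$,
$$p_t=\rho^2p_{t-1}-\beta g_t,\qquad v_{t-1}=\rho p_{t-1}+az_t,\qquad\beta g_t=a^2z_t-v_t+\rho v_{t-1}.\tag{20}$$
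Define
$$\Pi_t=F_t+\tfrac12\langle g_t,p_t\rangle+S(z_t,p_t),\qquad L_t=\beta\,\Pi_t+\tfrac12\|v_t\|^2.$$

Lemma 2 and (20) give
$$\Pi_{t-1}\ge F_t-\tfrac12\langle g_t,p_{t-1}\rangle+S(z_t,p_{t-1}),\qquad S(z_t,p_t)\le\rho^4S(z_t,p_{t-1})+\tfrac38\beta\|p_t\|\|g_t\|.$$
With $\Delta_t=\langle g_t,z_t\rangle-F_t$, it follows that
$$\Pi_t-\rho\Pi_{t-1}\le\tfrac12\langle g_t,v_t+v_{t-1}\rangle-a\Delta_t+\tfrac38\beta\|p_t\|\|g_t\|.$$
Expanding with (20),
$$\beta\langle g_t,v_t+v_{t-1}\rangle=-\|v_t\|^2+\rho\|v_{t-1}\|^2+a^3\|z_t\|^2-\frac a\rho\big(\|p_t\|^2+\beta\langle p_t,g_t\rangle\big).$$
Inequality (8) between the origin and $z_t$ yields
$$\Delta_t\ge\frac{\|g_t\|^2+\xi\|z_t\|^2}{2(1+\sqrt\xi)}\ge\tfrac25\big(\|g_t\|^2+\xi\|z_t\|^2\big).$$

Combine the last three displays. The terms in $\|z_t\|^2$ cancel, because $\frac25\beta\xi=a^2/2$. We obtain
$$L_t-\rho L_{t-1}\le-a\Big(\tfrac12\|p_t\|^2-k\sqrt\beta\,\|p_t\|\|g_t\|+\tfrac25\beta\|g_t\|^2\Big),\qquad k=\frac{\sqrt\beta}{2\rho}+\frac{3\beta^{3/2}}{8a}.$$
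For $\xi\le10^{-2}$ we have $k<0.19+0.53$, so $k^2<4/5$ and the bracket is nonnegative. Thus $L_t\le\rho^tL_0$.

Finally, $\|g_t\|^2\le2F_t$ and $\xi\|z_t\|^2\le2F_t$. Substituting $p_t=v_t-az_t$ and completing the square in $v_t$ gives
$$L_t\ge\beta F_t\Big(1-\frac\beta4-\frac a{\sqrt\xi}\Big)\ge\frac{\beta\xi}4\|z_t\|^2.$$
Since $L_0\le C(\|z_0\|^2+\|z_1\|^2)$ for an absolute constant $C$, Lemma 1 applies with $r=\sqrt\rho$. ∎

### 5.5. Proof of Theorem 6(ii)

Let $R$ be the rate on the $\ell^1$ problems in Shr with at most two unknowns. We may assume $R<1$. Put $\epsilon=2-\alpha$.

**Linear constraints.** Near a nonzero minimizer of a scalar problem with $K^2=\kappa$, the error obeys the recursion with polynomial (7), and $e_1=(1-\kappa)e_0$. Its rate is the largest root modulus, unless
$$\chi_\kappa(1-\kappa)=\kappa\big((1-\beta)\kappa+\alpha+\beta-2\big)$$
vanishes. This excludes at most one $\kappa>0$, except when $\alpha=\beta=1$, in which case $1-\kappa$ is itself the largest root. By continuity, $R$ bounds both root moduli for every $\kappa\in[\xi,1]$.

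Hence $0<\alpha<2$ and $\beta<4$. The product of the roots gives $1-R\le\epsilon$. The roots of $\chi_\xi$ satisfy $\sum_i(1-r_i)^{-1}=(\epsilon+\beta\xi)/(\beta\xi)$, so one of them is within $2\beta\xi/\epsilon$ of 1. Therefore
$$1-R\le\min\{\epsilon,\,2\beta\xi/\epsilon\}\le(2\xi)^{3/4}\big(\beta^{3/2}/\epsilon\big)^{1/2}.$$
It suffices to show that $\epsilon>10^{-4}\beta^{3/2}$. Suppose otherwise, and put $\rho=\sqrt{1-\epsilon}$.

**A problem with two slopes.** Given $\xi\le\kappa_+<\kappa_-<1$, choose a unit vector $w\in\mathbb R^2_+$ with $(1-\kappa_+)w_2^2=1-\kappa_-$. Let $K^TK=I-(1-\kappa_+)ww^T$, $\lambda=1$, and $\hat x=(0,1)$. Choose $y$ so that $\hat x+K^T(y-K\hat x)=(1,2)$. Soft thresholding maps this point to $\hat x$, so $\hat x$ is the minimizer.

Start at $x_0=\hat x+s_0w$ and put $s_t=\langle w,x_t-\hat x\rangle$. While $|s_t|\le1$,
$$\langle w,\Gamma(x_t)-\hat x\rangle=(1-\kappa_\pm)s_t,$$
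according to the sign of $s_t$. By scaling $s_0$, this holds for any prescribed number of steps. Thus $u_t=\rho^{-t}s_t$ obeys
$$u_{t+1}+u_{t-1}=\rho^{-1}(\alpha-\beta\kappa_\pm)\,u_t,$$
a recursion of the type studied in [10].

For odd $N$, the coefficient equals $2\cos(2\pi/N)$ when the slope is
$$k_N=\big((1-\rho)^2+2\rho(1-\cos(2\pi/N))\big)/\beta.$$
Let $N_0$ be the least odd integer with $N_0\ge7/\sqrt\beta$. Then $5\le N_0\le11/\sqrt\beta$. The bounds $\theta^2(1-\theta^2/12)\le2(1-\cos\theta)\le\theta^2$ show that $0.012<k_N<0.81$ for $N\in\{N_0,3N_0,5N_0\}$. All three slopes are therefore admissible.

**One passage through a half-line.** Suppose the sequence enters a half-line of slope $k_N$, where $N=2n+1$. Zero may be assigned to either half-line. After re-indexing and changing sign, $u_0=-a\le0$ and $u_1=b\ge0$. With $\theta=2\pi/N$, until the next crossing,
$$u_j\sin\theta=b\sin j\theta+a\sin(j-1)\theta.$$
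These values are nonnegative for $1\le j\le n$. With $c=\cos(\pi/N)$,
$$2c\,u_n=b+(4c^2-1)a,\qquad2c\,u_{n+1}=a-b.$$
If $a>b$, then also $2c\,u_{n+2}=-a-(4c^2-1)b$.

Describe a crossing by $m=\min(a,b)$ and $d=|a-b|$. In both cases, the next crossing occurs within $(N+1)/2$ steps, and
$$(m,d)\mapsto\big(d/(2c),\ 2cm\big).$$
A passage with cosine $c'$, followed by one with cosine $c$, therefore multiplies $m$ by $c'/c$ and $d$ by $c/c'$.

**Growth.** Start on a half-line with $N=3N_0$. The points $s_0$ and $s_1$ have the same sign, so the first crossing $(m,d)\ne(0,0)$ does not depend on the other slope. If $m>0$, give the other half-line $N'=5N_0$. Otherwise give it $N'=N_0$. The sign of $s_0$ is chosen according to which slope is larger.

In each round trip, $\log m$ or $\log d$ then grows by
$$|\log(c'/c)|\ge\frac{\pi^2}2\,|N^{-2}-N'^{-2}|\ge\frac{0.35}{N_0^2}.$$
A round trip takes at most $4N_0+1\le4.2N_0$ steps. Since $-\log\rho\le0.51\epsilon$,
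$$\log R\ge\frac{0.35}{4.2\,N_0^3}+\log\rho\ge(6.2-5.1)\cdot10^{-5}\,\beta^{3/2}>0.$$
This contradicts $R<1$. ∎

## 6. CONCLUDING REMARKS

For forward-backward schemes with fixed coefficients, isotropic TV deblurring with one benchmark kernel has the same worst case as general convex regularization with an injective operator of norm at most one. Shrinkage regularizers form a strictly easier class, and 2IST detects the difference: its best iteration count has exponent $1$ in $1/\xi$ for TV and exponent $3/4$ for shrinkage.

The simulating images are artificial, and we have not bounded their size or dynamic range. The results are therefore consistent with the good behavior of 2IST on natural images reported in [2]. The proof of Theorem 3 uses the freedom to prescribe any gradient direction, so it does not cover anisotropic TV. Whether that regularizer is universal on planar grids is left open.
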